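# The Bid Length of Knightian Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *Knightian* player knows his own valuation only to within an error $\delta$. Chiesa, Micali and Zhu showed that, in single-parameter domains, weakly dominant-strategy truthful mechanisms tolerate such players. In particular, one number per player remains an adequate bid.

We show that, just outside these domains, robustness can require bids exponentially longer than the valuations themselves. Our bounds hold for all sealed-bid mechanisms, probabilistic or not, in two-player domains where values can be large relative to $\delta$. For trade in a hierarchical catalogue of $m$ products, where valuations take $\mathrm{polylog}(m)$ bits, a welfare loss of at most $C\delta$ in undominated strategies needs, and is achieved by, bids of $m^{\Theta(1/C)}$ bits, for each constant $C\ge 6$. In an auction of $m$ goods between an additive and a single-minded bidder with $O(m)$-bit values, it needs $2^{\Omega(m/C^3)}$ bits. In both domains, two rounds of short messages suffice.

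# 1 Introduction

Chiesa, Micali and Zhu [CMZ14a] prove that, in a weakly dominant-strategy truthful mechanism for a single-parameter domain, every undominated bid of a Knightian player lies between his lowest and highest candidate values. Hence the VCG mechanism, unchanged, loses only $O(\delta)$ welfare per player.

In this report we ask how far that guarantee extends when the designer may replace the mechanism by any other. We study two domains that become single-parameter as soon as one learns which bundle the second player wants. In both, valuations have short descriptions and a loss of about $2\delta$ is attainable. Yet, when values can be large relative to $\delta$, every sealed-bid mechanism with loss $O(\delta)$ needs exponentially longer bids. In the first domain we determine the trade-off between loss and bid length, up to a constant in the exponent.

**Prior work.** The closest negative results are of two kinds. In unrestricted auctions of $m$ goods, VCG can lose $(2^m-3)\delta$ [CMZ14b]; this concerns a single mechanism. The bounds of [CMZ11, CMZ15] cover all finite mechanisms for single-good and multi-unit auctions, but there the ordinary Vickrey mechanism nearly attains them. Neither kind bounds the length of a bid.

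For classical players, Carroll [Car14] constructs social choice correspondences, with two types per player, whose implementation in undominated strategies needs arbitrarily many strategies. Our objective is instead social welfare, which VCG maximizes for classical players, and our bounds survive approximation.

Dominant strategies can be expensive in communication [RSTWZ21, DRV22, Qiu26], and so can simultaneity [DNO14]. In those settings, revealing the valuations is always enough. In ours, revealing even the whole candidate set is not.

# 2 Model

There are two players and a finite set $\mathcal A$ of allocations. Player $i$ has a valuation $\theta_i:\mathcal A\to\mathbb Z$ from a set $\Theta_i$. His utility $U_i$ is his expected value minus his expected price, and prices may be negative.

Player 2 is *single-minded*. He wants one bundle $T$ from a public family $\mathcal T$, and has value $\tau\in\{0,\dots,B'\}$ if he receives all of $T$ and $0$ otherwise. We use two domains.

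**The catalogue domain.** There are $m=2^d$ products, named by the strings in $\{0,1\}^d$. Either there is no trade, or player 1 makes one product and delivers it to player 2. Player 1 has a specialty $u\in\{0,1\}^d$ and a non-increasing function $g:\{0,\dots,d\}\to\{0,\dots,B\}$. Making $t$ costs him $g(\mathrm{lcp}(u,t))$, where $\mathrm{lcp}$ is the length of the longest common prefix. His valuation is minus his cost. Here $\mathcal T$ consists of the single products, and $B'=B$.

**The additive auction.** There is an even number $m$ of goods, and an allocation gives disjoint bundles to the two players. Player 1 is additive, with a value in $\{0,\dots,B\}$ for each good. Here $\mathcal T$ consists of all bundles of $m/2$ goods, and $B'=mB/2$.

Let $o$ denote no trade or, in the auction, the allocation of all goods to player 1. Let $a(T)$ denote the allocation obtained from $o$ by handing $T$ to player 2. Player 1's *cost* for $T$ is $c(T)\stackrel{\text{def}}{=}\theta_1(o)-\theta_1(a(T))$.

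When player 2 wants $T$, one of $o$ and $a(T)$ maximizes welfare. The choice between these two is a single-parameter problem.

## 2.1 Knightian Valuation Uncertainty

We use the candidate-set formulation of [CMZ14a, CMZ14b].

**Definition 2.1.** *Player $i$ knows only a non-empty* candidate set *$K_i\subseteq\Theta_i$ containing his valuation. For a positive integer $\delta$, the set $K_i$ is* $\delta$-approximate *if $|\theta(A)-\theta'(A)|\le\delta$ for all $\theta,\theta'\in K_i$ and all $A\in\mathcal A$.*

Player 2 always knows which bundle he wants. Only its value may be uncertain.

## 2.2 Mechanisms, Knightian Dominance, and Welfare Loss

**Mechanisms.** A *sealed-bid mechanism* $M$ has finite strategy sets $S_1,S_2$, and maps each pair of strategies to a distribution over allocations and prices. Its *bid length* is $\max_i\log_2|S_i|$. It may depend on $\delta$, and its strategies need not be valuations. We do not require truthfulness, individual rationality or budget balance.

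**Undominated strategies.** For mixed strategies $\sigma,\sigma'$ of player $i$, write $\sigma'\succeq_{K_i}\sigma$ if
$$U_i(\theta,M(\sigma',s_{-i}))\ge U_i(\theta,M(\sigma,s_{-i}))\qquad\forall\theta\in K_i\ \ \forall s_{-i}\in S_{-i}.$$
If one of these inequalities is also strict, then $\sigma'$ *dominates* $\sigma$. The set $\mathsf{UD}_i(K_i)$ consists of the pure strategies that no mixed strategy dominates.

**Welfare loss.** We say that $M$ has *loss at most $L$* if, for all $\delta$-approximate $K_1,K_2$, all $\theta_i\in K_i$ and all $s_i\in\mathsf{UD}_i(K_i)$, the allocation $A$ chosen by $M(s_1,s_2)$ satisfies
$$\mathbb E[\theta_1(A)+\theta_2(A)]\ \ge\ \max_{A'\in\mathcal A}\big(\theta_1(A')+\theta_2(A')\big)-L .$$

# 3 Results

The argument of [CMZ14a], applied to each bundle separately, gives the following benchmark.

**Proposition 3.1.** *In both domains, a deterministic mechanism of bid length $O(|\mathcal T|\log(B'+2))$ has loss at most $2\delta+2$. It can also be run in two rounds, with $O(\log|\mathcal T|+\log(B'+2))$ bits in total.*

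Our theorems show that, in one round, these long bids cannot be replaced by short ones. We have not optimized the constants.

> **Theorem 1.** *Consider the catalogue domain, with $\delta$ a multiple of $4$ and $B\ge 2d^2m\delta$.*
>
> *(a) For every integer $1\le C\le d/32$, every sealed-bid mechanism with loss at most $C\delta$ has bid length at least*
> $$\frac{m^{1/(32C)}}{2^{18}C^2}.$$
>
> *(b) For every integer $1\le r\le d$, some deterministic sealed-bid mechanism has loss at most $(2r+4)\delta$ and bid length $O(r\,m^{1/r}\log B)$.*

> **Theorem 2.** *Consider the additive auction, with $\delta\ge m$ and $B\ge 2^m\delta$. For every integer $C\ge1$ with $m\ge 2^{22}C^3$, every sealed-bid mechanism with loss at most $C\delta$ has bid length at least*
> $$\frac{\exp\big(m/(2^{22}C^3)\big)}{2^{20}C^2}.$$
> *This holds even if player 2 knows his valuation exactly, and player 1 has only two candidates, which differ on a single good.*

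**Discussion.** Take $B=\mathrm{poly}(m)$ in Theorem 1, so that a valuation has $O(\log^2m)$ bits. For each constant $C\ge6$, the shortest bids that achieve loss $C\delta$ have $m^{\Theta(1/C)}$ bits. With bids of $O(\log^p m)$ bits, for any fixed $p\ge3$, the optimal loss is
$$\Theta\!\left(\delta\,\frac{\log m}{\log\log m}\right).$$

For a given $C$, the proof of part (a) uses only costs of the form $w+g_0(\mathrm{lcp}(u,t))$, with $g_0$ fixed and public. Thus the lower bound already holds with *two* private parameters per player: a number and the name of a product.

Take $\delta=m$ and $B=2^m\delta$ in Theorem 2. Classical players then reach maximum welfare through VCG with $O(m^2)$-bit bids, and the candidate sets in the theorem also have $O(m^2)$ bits. Still, every mechanism of polynomial bid length loses $\Omega((m/\log m)^{1/3})\,\delta$. Together with Proposition 3.1, this separates one round from two exponentially, in an auction where classical players gain nothing from interaction.

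Both lower bounds use values that are large relative to $\delta$, and we make no claim for small $B/\delta$. We also do not know whether the exponent $1/3$ is tight.

## 3.1 A General Lower Bound

Fix integers $k\ge2$ and $r\ge2$, and let $N=k^r$. View $[k]^r$ as the leaves of a $k$-ary tree of depth $r$. Let $\lambda(u,t)\in\{0,\dots,r\}$ be the depth of the lowest common ancestor of leaves $u$ and $t$.

**Definition 3.2.** *For $\eta>0$, a* $(k,r,\eta)$-tree *in a domain consists of*

- *a function $\theta^0:\mathcal A\to\mathbb R$, and numbers $D>0$ and $H\ge5rND$;*
- *for each leaf $t$, a valuation $\omega_t\in\Theta_2$ and two distinct allocations $X_t,Y_t$;*
- *for each leaf $u$, a $\delta$-approximate set $K_u=\{\theta^0+\pi_u^-,\ \theta^0+\pi_u^+\}\subseteq\Theta_1$,*

*such that, for all leaves $u$ and $t$:*

*(i) $\theta^0+\omega_t$ has the same value at $X_t$ and $Y_t$, and is lower by at least $H$ at every other allocation;*

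*(ii) $|\pi_u^\pm(A)|\le D$ for all $A\in\mathcal A$;*

*(iii) $\pi_u^-(X_t)-\pi_u^-(Y_t)\le\eta\big(\lambda(u,t)-\frac r2-2\big)$ and $\pi_u^+(X_t)-\pi_u^+(Y_t)\ge\eta\big(\lambda(u,t)-\frac r2+2\big)$.*

**Lemma 3.3.** *If a domain contains a $(k,r,\eta)$-tree, then every sealed-bid mechanism with loss at most $\eta r/8$ has $\ln|S_1|>k/(128r^2)$.*

The idea is to lead player 1 through the sets $K_u$, each time replacing his strategy by an undominated one that is no worse. Chains of this kind appear in the Undominated Intersection Lemma of [CMZ11] and in [Yam15].

Along our chain, the value of $X_t$ relative to $Y_t$ rises and falls. Dominance forces the probability of $X_t$ to lag behind it, much as in hysteresis [KP89]. To lag, the strategy must record which of these values are rising and which are falling. We choose the order of the visits so that a small strategy set cannot do this.

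We need two standard facts. The second follows from the finite-class lemma of [Mas00].

**Fact 3.4.** *For every finite $K_i$ and every mixed strategy $\sigma$, some $\sigma'\succeq_{K_i}\sigma$ is supported on $\mathsf{UD}_i(K_i)$.*

**Proof.** Over the non-empty compact set of all $\sigma'\succeq_{K_i}\sigma$, maximize $\sum_{\theta\in K_i}\sum_{s_{-i}}U_i(\theta,M(\sigma',s_{-i}))$. If a maximizer gave positive weight to a dominated strategy, moving that weight to a dominating strategy would stay in the set and increase the sum. ∎

**Fact 3.5.** *Let $S$ be finite and $f_1,\dots,f_k:S\to[0,1]$. There are signs $z_1,\dots,z_k\in\{\pm1\}$ such that $Z=\frac1k\sum_ez_ef_e$ satisfies $\max Z-\min Z\le\sqrt{2\ln|S|/k}$.*

**Proof.** Subtract $1/2$ from every $f_e$, which does not change $\max Z-\min Z$, and choose the signs uniformly and independently. For every $\beta>0$ and $s\in S$ we have $\mathbb E\exp(\beta Z(s))\le\exp(\beta^2/(8k))$. Hence
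$$\mathbb E\max Z\le\inf_{\beta>0}\Big(\frac{\ln|S|}{\beta}+\frac{\beta}{8k}\Big)=\sqrt{\frac{\ln|S|}{2k}}.$$
The same bound holds for $\mathbb E\max(-Z)$. Adding the two proves the claim. ∎

**Proof of Lemma 3.3.** Suppose that $M$ has loss at most $\eta r/8$ and that $\ln|S_1|\le k/(128r^2)$.

For each leaf $t$, fix $s_t\in\mathsf{UD}_2(\{\omega_t\})$, which exists by Fact 3.4. For a mixed strategy $\sigma$ of player 1, define
$$x_t(\sigma)\stackrel{\text{def}}{=}\Pr[M(\sigma,s_t)\text{ chooses }X_t],\qquad
\Psi_t(\sigma)\stackrel{\text{def}}{=}U_1(\theta^0,M(\sigma,s_t))-\frac{\eta r}{2}x_t(\sigma).$$
Both are linear in $\sigma$, and hence bounded. Call $\sigma$ *$u$-good* if it is supported on $\mathsf{UD}_1(K_u)$.

*Step 1: consequences of the welfare guarantee.* Let $\sigma$ be $u$-good, and let player 2 have valuation $\omega_t$ and play $s_t$. By averaging, the loss bound applies to $\sigma$.

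By (i) and (ii), every allocation other than $X_t$ and $Y_t$ loses at least $H-2D\ge4rND$. Therefore
$$\Pr[M(\sigma,s_t)\text{ chooses neither }X_t\text{ nor }Y_t]\le\frac{\eta}{32ND}.\tag{1}$$

If $\lambda(u,t)=0$, then $X_t$ loses at least $\eta r/2$ under $\theta^0+\pi_u^-$. If $u=t$, then every allocation other than $X_t$ loses at least $\eta r/2$ under $\theta^0+\pi_u^+$. (Here we use $2D\ge\eta r/2$, which follows from (ii) and (iii).) Thus
$$x_t(\sigma)\le\tfrac14\ \text{ if }\lambda(u,t)=0,\qquad x_t(\sigma)\ge\tfrac34\ \text{ if }u=t.\tag{2}$$

*Step 2: consequences of dominance.* Let $\sigma$ be good for some leaf, and let $\sigma'\succeq_{K_u}\sigma$ be $u$-good. Write $\Delta$ for the change in a quantity from $\sigma$ to $\sigma'$.

By (1) and (ii), for $\pi\in\{\pi_u^-,\pi_u^+\}$, the utility $U_1(\theta^0+\pi,M(\sigma,s_t))$ is within $\eta/(16N)$ of
$$U_1(\theta^0,M(\sigma,s_t))+\pi(Y_t)+x_t(\sigma)\big(\pi(X_t)-\pi(Y_t)\big).$$
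The same holds for $\sigma'$. Since $\sigma'\succeq_{K_u}\sigma$, we get
$$\Delta\Psi_t+\Big(\frac{\eta r}2+\pi(X_t)-\pi(Y_t)\Big)\Delta x_t\ge-\frac{\eta}{8N}.$$
Take $\pi=\pi_u^-$ if $\Delta x_t\ge0$, and $\pi=\pi_u^+$ otherwise. By (iii), for every leaf $t$,
$$\Delta\Psi_t\ \ge\ 2\eta\,|\Delta x_t|-\eta\,\lambda(u,t)\,\Delta x_t-\frac{\eta}{8N}.\tag{3}$$

*Step 3: the order of the visits.* Let $w$ be an internal node. For $e\in[k]$, let $f_{w,e}$ be the average of $x_t$ over the leaves $t$ below the $e$-th child of $w$.

By Fact 3.5 and our assumption on $|S_1|$, there are signs $z_{w,e}$ such that $Z_w=\frac1k\sum_ez_{w,e}f_{w,e}$ varies by at most $1/(8r)$ over $S_1$. By linearity, the same is true over mixed strategies.

Order the children of each node so that those of sign $+1$ come first. Let $u_1,\dots,u_N$ be the resulting depth-first order of the leaves.

A *tour* starts from a strategy $\sigma_0$ that is good for some leaf. For $i=1,\dots,N$, it uses Fact 3.4 to choose a $u_i$-good strategy $\sigma_i\succeq_{K_{u_i}}\sigma_{i-1}$. Put $\Delta_ix_t=x_t(\sigma_i)-x_t(\sigma_{i-1})$, and
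$$J_{t,j}=\sum_{i:\,\lambda(u_i,t)\ge j}\Delta_ix_t,\qquad V_{t,j}=\sum_{i:\,\lambda(u_i,t)=j}|\Delta_ix_t|.$$
Let $J_j$, $V_j$ and $\Psi$ be the averages of $J_{t,j}$, $V_{t,j}$ and $\Psi_t$ over all leaves $t$. Let $V=\sum_{j=0}^rV_j$.

By (2), each $x_t$ is at most $1/4$ at some point of the tour and at least $3/4$ at another. Hence $V\ge1/2$.

Note that $\sum_i\lambda(u_i,t)\Delta_ix_t=\sum_{j=1}^rJ_{t,j}$. Summing (3) over the tour and averaging over $t$ therefore gives
$$\Psi(\sigma_N)-\Psi(\sigma_0)\ \ge\ 2\eta V-\eta\sum_{j=1}^rJ_j-\frac\eta8.\tag{4}$$

*Step 4: the lag is small.* We claim that
$$J_j\le V_{j-1}+\frac1{4r}\qquad\text{for }j=1,\dots,r.\tag{5}$$

Fix a node $w$ of depth $j-1$. Let $\sigma^{\rm in}$ be the current strategy just before the leaves below $w$ are visited. Let $\sigma^{\rm mid}$ be the strategy after the children of sign $+1$ are finished, and $\sigma^{\rm out}$ the strategy after all children are finished. For a leaf $t$ below the $e$-th child of $w$, consider
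$$z_{w,e}\Big[\big(x_t(\sigma^{\rm mid})-x_t(\sigma^{\rm in})\big)-\big(x_t(\sigma^{\rm out})-x_t(\sigma^{\rm mid})\big)\Big].$$

This is a sum of terms $\pm\Delta_ix_t$, one for each $u_i$ below $w$. The terms with $u_i$ below the $e$-th child all have a plus sign, and they add up to $J_{t,j}$. The other terms are exactly those with $\lambda(u_i,t)=j-1$. So the expression is at least $J_{t,j}-V_{t,j-1}$.

On the other hand, its average over the leaves $t$ below $w$ is
$$2Z_w(\sigma^{\rm mid})-Z_w(\sigma^{\rm in})-Z_w(\sigma^{\rm out})\le\frac1{4r}.$$
Averaging over the nodes $w$ of depth $j-1$ proves (5).

*Step 5: the contradiction.* By (5), $\sum_{j=1}^rJ_j\le V+1/4$. Then (4) gives
$$\Psi(\sigma_N)-\Psi(\sigma_0)\ \ge\ \eta V-\frac{3\eta}8\ \ge\ \frac\eta8 .$$
Since $\sigma_N$ is $u_N$-good, another tour can start from it, and so on indefinitely. Each tour raises $\Psi$ by at least $\eta/8$, contradicting the boundedness of $\Psi$. ∎

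## 3.2 Proofs of the Two Lower Bounds

**Proof of Theorem 1(a).** Let
$$r=32C,\quad\eta=\delta/4,\quad q=\lfloor d/r\rfloor,\quad k=2^q,\quad D=\eta r,\quad H=5rmD.$$
Then $k\ge2$ and $N\le m$, so $H\ge5rND$.

Identify each leaf with the product whose name is the leaf's $qr$ bits followed by zeros. Extend $\lambda$ to all products by $\lambda(u,t)=\min\{r,\lfloor\mathrm{lcp}(u,t)/q\rfloor\}$.

Let $\theta^0$ assign cost $H$ to every product. For a leaf $t$, let $\omega_t$ have value $H$ for product $t$, let $X_t$ be the delivery of $t$, and let $Y_t$ be no trade. Then $\theta^0+\omega_t$ equals $0$ at $X_t$ and $Y_t$, and $-H$ elsewhere. This is (i).

Let $K_u$ consist of the two cost functions
$$c_u^\pm(t)=H-\eta\big(\lambda(u,t)-r/2\pm2\big).$$
They are integer-valued and non-increasing in $\mathrm{lcp}(u,t)$. They lie in $[H-D,H+D]$, which is contained in $[0,B]$ because $H+D=(1280C^2m+8C)\delta\le2d^2m\delta$. They differ by $4\eta=\delta$, and they satisfy (ii) and (iii).

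We have built a $(k,r,\eta)$-tree with $\eta r/8=C\delta$. Since $k\ge m^{1/r}/2$, Lemma 3.3 gives the stated bound. ∎

**Proof of Theorem 2.** Let
$$r=64C,\quad b=\Big\lfloor\frac{m/2-1}{r}\Big\rfloor,\quad k=\big\lfloor \exp(b/(4r^2))\big\rfloor,\quad\kappa=\Big\lfloor\frac{\delta}{6b}\Big\rfloor,\quad\eta=\kappa b.$$
By hypothesis $m\ge16r^3$, so $m/(4r)\le b\le m/(2r)$. Hence $k\ge2$ and $k\ge\frac12\exp(m/(16r^3))$. Since $\delta\ge m$, we have $\delta/(6b)\ge4$, and so $\delta/8\le\eta\le\delta/6$.

*Nearly orthogonal labels.* Give each non-root node $w$ an independent uniform vector $\xi_w\in\{\pm1\}^b$. Write $u|j$ for the ancestor of $u$ at depth $j$.

For leaves $u\ne t$, the sum $\sum_{j>\lambda(u,t)}\langle\xi_{u|j},\xi_{t|j}\rangle$ consists of at most $rb$ independent uniform signs. By Hoeffding's inequality, its absolute value exceeds $b$ with probability at most $2\exp(-b/(2r))\le2/N^2$. There are fewer than $N^2/2$ unordered pairs of leaves. We can therefore fix the vectors so that
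$$\Big|\sum_{j=1}^r\langle\xi_{u|j},\xi_{t|j}\rangle-b\,\lambda(u,t)\Big|\le b\qquad\text{for all leaves }u,t.\tag{6}$$

*Bundles.* Split the goods into $m/2$ ordered pairs, and form $r$ blocks of $b$ pairs. At least one pair is left over. Let $g^*$ be the first good of one leftover pair.

A vector in $\{\pm1\}^b$ selects one good from each pair of a block. Let $T_t$ contain, for each $j$, the goods selected by $\xi_{t|j}$ in block $j$, together with the first good of every leftover pair. Then $|T_t|=m/2$ and $g^*\in T_t$.

*Valuations.* Let $D=r\delta$ and $H=2^{m-1}\delta$. Since $5r^2\le m$ and $N\le \exp(b/(4r))\le2^{m/4}$, we have $H\ge5rND$.

Let $\theta^0$ value every good at $H$, and let $\omega_t$ value $T_t$ at $Hm/2$. Let $X_t=o$ and $Y_t=a(T_t)$. Both have welfare $Hm$ under $\theta^0+\omega_t$. Every other allocation wastes a good and has welfare at most $H(m-1)$. This is (i).

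Define additive functions $\pi_u^\pm$ as follows. A good in a block has value $\kappa$ if it belongs to $T_u$, and $-\kappa$ otherwise. The good $g^*$ has value $\eta(-r/2\pm3)$. All other goods have value $0$.

The absolute values add up to at most $2r\eta+\eta(r/2+3)\le D$. This gives (ii), and shows that $\theta^0+\pi_u^\pm\in\Theta_1$. The two candidates differ only on $g^*$, and there by $6\eta\le\delta$. Finally,
$$\pi_u^\pm(X_t)-\pi_u^\pm(Y_t)=\kappa\sum_{j=1}^r\langle\xi_{u|j},\xi_{t|j}\rangle+\eta\Big(-\frac r2\pm3\Big),$$
so (6) gives (iii).

Since $C\delta\le\eta r/8$, Lemma 3.3 applies and yields
$$\ln|S_1|>\frac{k}{128r^2}\ge\frac{\exp\big(m/(2^{22}C^3)\big)}{2^{20}C^2}.$$
This concludes the proof. ∎

## 3.3 Proofs of the Upper Bounds

Both of our mechanisms *post a price to player 2*, in the following sense.

- Player 2 bids a pair $(T,\tau)\in\mathcal T\times\{0,\dots,B'\}$.
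- Each strategy $s$ of player 1 determines prices $h_s(T)\in\{0,\dots,B'+1\}$. For each $T$, every price in $\{0,\dots,B'\}$ arises from some $s$.
- If $\tau\ge h_s(T)$, the allocation is $a(T)$ and player 2 pays $h_s(T)$. Otherwise it is $o$ and he pays nothing.

**Lemma 3.6.** *Suppose that $M$ posts a price to player 2. Suppose also that $|h_s(T)-c(T)|\le E$ for every $\delta$-approximate $K_1$, every $s\in\mathsf{UD}_1(K_1)$, every cost function $c$ arising from $K_1$, and every $T$. Then $M$ has loss at most $E+\delta+1$.*

**Proof.** Let player 2 want $T^*$, and let $v^\perp$ and $v^\top$ be his lowest and highest candidate values.

Suppose that $v^\top>0$. A bid on $T\ne T^*$ never gives positive utility, because $T\not\supseteq T^*$. It is dominated by $(T^*,v^\perp)$, which never gives negative utility and gives utility $v^\top$ to the highest candidate at price $0$.

Suppose instead that $v^\top=0$. Then every bid $(T,\tau)$ with $\tau>0$ is dominated by $(T,0)$. Since the valuation is identically zero, we may regard the reported bundle as $T^*$.

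Among bids $(T^*,\tau)$, those with $\tau\le v^\perp-2$ are dominated by $(T^*,v^\perp)$, with strict gain at price $v^\perp-1$. Those with $\tau>v^\top$ are dominated by $(T^*,v^\top)$, with strict gain at price $v^\top+1$. So an undominated $\tau$ is within $\delta+1$ of the true value $v$.

The optimal choice between $a(T^*)$ and $o$ follows the sign of $v-c(T^*)$, and a wrong choice loses $|v-c(T^*)|$. The mechanism follows the sign of $\tau-h_s(T^*)$, which is within $E+\delta+1$ of $v-c(T^*)$. ∎

**Proof of Proposition 3.1.** Player 1 names a price $h(T)\in\{0,\dots,B'+1\}$ for every $T$. He receives $\tau$ if the allocation is $a(T)$, and nothing otherwise.[^1]

Let $c^\perp(T)$ and $c^\top(T)$ be his extreme candidate costs. If $h(T)<c^\perp(T)$, raising this entry to $c^\perp(T)$ removes some trades, all strictly unprofitable. If $h(T)>c^\top(T)+1$, lowering it to $c^\top(T)+1$ adds some trades, all strictly profitable. So Lemma 3.6 applies with $E=\delta+1$.

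In the two-round version, player 2 first announces $T$. Then $h(T)$ and $\tau$ are sent simultaneously. The reduced normal form of this game is the mechanism just analyzed. ∎

**Proof of Theorem 1(b).** We let player 1 revise a coarse decision through successively finer ones, for increasing fees. The fees saved by dropping the fine detail of a bid then compensate him for forgetting that detail.

*Bids.* Cut the $d$ bit positions into $r$ non-empty consecutive segments, each of length at most $\lceil d/r\rceil$. A *node of level $j$* is a string filling the first $j$ segments.

For a product $u$, a node of level at least $1$ is *listed* if its parent is a prefix of $u$. A listed node is *terminal* if it is not a proper prefix of $u$. Every product $t$ has exactly one terminal prefix. The nodes above that prefix, other than the root, are listed, and the nodes below it are not.

A bid of player 1 consists of a product $u$ and, for each listed node, an integer *label* $(\alpha,\beta)$ with $-2\delta-1\le\alpha\le\beta\le B$. Unlisted nodes carry the *idle* label $(0,B)$. There are at most $r2^{\lceil d/r\rceil}$ listed nodes, so the bid length is $O(r\,m^{1/r}\log B)$.

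*Outcome.* Let player 2 bid $(t,\tau)$. Player 1 starts uncommitted. In stage $j=1,\dots,r$, let $(\alpha,\beta)$ be the label of the level-$j$ prefix of $t$, and let the fee be $\phi_j=2j\delta$.

- If player 1 is uncommitted and $\beta<\tau-\phi_j$, he becomes committed and receives $\tau-\phi_j$.
- If he is committed and $\alpha>\tau+\phi_j$, he becomes uncommitted and pays $\tau+\phi_j$.

Call either event a *switch*. An idle label never causes one. Product $t$ is delivered if player 1 ends up committed. His utility is thus $x\cdot(\tau-c(t))-F$, where $x\in\{0,1\}$ indicates delivery and $F$ is the sum of the fees of his switches.

By induction on the stages, $x$ is non-decreasing in $\tau$. For a bid $s$, let $h_s(t)$ be the least $\tau\in\{0,\dots,B\}$ that leads to delivery, or $B+1$ if there is none. On delivery, player 2 pays $h_s(t)$.

Any price $p\in\{0,\dots,B\}$ arises from the label $\alpha=\beta=p-1-2\delta$ at level 1, followed by idle labels. So the mechanism posts a price to player 2.

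*Improving a bid.* Fix a $\delta$-approximate $K_1$, and one of its cost functions $c^\circ$, with specialty $u^\circ$. Note that $c^\circ$ is constant on the products below any node $w$ that is terminal for $u^\circ$. Call this constant $c^\circ(w)$.

Given any bid $s$, define a bid $s'$ with product $u^\circ$ as follows. Each node listed for $u^\circ$ first takes its label from $s$, possibly the idle one. Then, at each terminal node $w$, both entries of the label are moved to the nearest point of $[c^\circ(w)-\delta,\ c^\circ(w)+\delta]$. The result is a legal bid.

We claim that $s'\succeq_{K_1}s$. Fix a candidate cost $c$ and a bid $(t,\tau)$. Let $j$ be the level of the prefix of $t$ that is terminal for $u^\circ$. The two bids act identically before stage $j$, and $s'$ is idle after stage $j$.

Let $G$ be the utility gain from switching at stage $j$. It equals $\tau-\phi_j-c(t)$ if player 1 is uncommitted, and $c(t)-\tau-\phi_j$ if he is committed. A bid switches exactly when this expression is positive with the relevant label entry in place of $c(t)$.

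The interval onto which we moved the entries contains $c(t)$. So the relevant entry of $s'$ lies between that of $s$ and $c(t)$, and is within $2\delta$ of $c(t)$. It follows that

(A) at stage $j$, the bid $s'$ gains at least as much as $s$; and

(B) at stage $j$, the bid $s'$ gains at least $\max\{G,0\}-2\delta$.

If $s$ makes no switch after stage $j$, the claim follows from (A). Otherwise, from stage $j$ on, $s$ pays fees of at least $\phi_{j+1}=\phi_j+2\delta$. Its total gain over these stages is then at most $G-2\delta$ if they change its commitment, and at most $-2\delta$ if they do not. The claim follows from (B).

*Undominated bids.* Under $s'$, the terminal stage forces delivery when $\tau>c^\circ(t)+\delta+\phi_r$, and prevents it when $\tau<c^\circ(t)-\delta-\phi_r$. Hence
$$|h_{s'}(t)-c^\circ(t)|\le(2r+1)\delta+1 .$$

Now let $s\in\mathsf{UD}_1(K_1)$. Since $s'\succeq_{K_1}s$, the two bids give the same utility under $c^\circ$ against every $(t,\tau)$. If exactly one of them delivers at $(t,\tau)$, then $\tau-c^\circ(t)$ is a difference of two total fees, and so is a multiple of $2\delta$. This cannot happen for two consecutive values of $\tau$. Therefore $|h_s(t)-h_{s'}(t)|\le1$.

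Thus Lemma 3.6 applies with $E=(2r+2)\delta+2$. Since $\delta\ge4$, the loss is at most $(2r+3)\delta+3\le(2r+4)\delta$. ∎

[^1]: In the auction, one may equivalently charge him $\tau$ when the allocation is $o$, and nothing otherwise. Adding to his price an amount that depends only on player 2's bid does not affect dominance.
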